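# Universal Fluctuations and a Skewness Correction for the Elastic Net Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Montanari and Nguyen proved that the normalized error of the elastic net, for an $m\times n$ sensing matrix with i.i.d. entries and $m/n\to\delta$, has a limit that does not depend on the law of the entries. We determine the next order. When all moments are bounded, $\sqrt n$ times the difference between the error and its prediction is asymptotically normal, with explicit mean and variance. The variance is universal. The mean is proportional to the third moment of the entries, and in general it is not zero. Hence $n^{-1/2}$ is both the true rate of convergence and the scale at which universality ends.

## 1 Background and Main Result

A signal $x_0\in\mathbb R^n$ is observed through $y=Ax_0+w$, where $A\in\mathbb R^{m\times n}$ is random and $w$ is noise. For $\lambda,\rho>0$, the elastic net estimate [ZH05] is

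$$\hat x=\operatorname*{argmin}_{x\in\mathbb R^n}\Big[\tfrac12\|Ax-y\|^2+\lambda\|x\|_1+\tfrac\rho2\|x\|^2\Big].\tag{1}$$

The main theorem of [MN17] is a law of large numbers. If $\sqrt mA$ has i.i.d. standardized entries, then $n^{-1}\sum_j\psi(\hat x_j,x_{0,j})$ converges in probability to a constant $\psi^*$, the same as for Gaussian entries. That theorem does not say how accurate the prediction is, how the error fluctuates around it, or at what precision the law of the entries becomes visible.

We answer these three questions with a central limit theorem. At the scale $n^{-1/2}$, exactly one further feature of the entries matters, namely their skewness. It shifts the limit law and leaves its variance unchanged.

### 1.1 Mathematical conventions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The variable $Z$ is standard normal, with density $\phi$. We put $\eta(h)=\operatorname{sign}(h)(|h|-\lambda)_+$ and $\psi_{\rm av}(x,x')=n^{-1}\sum_j\psi(x_j,x'_j)$.

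A function $\psi:\mathbb R^2\to\mathbb R$ is pseudo-Lipschitz if $|\psi(a)-\psi(b)|\le C(1+\|a\|+\|b\|)\|a-b\|$. We call it *admissible* if it is a difference of two pseudo-Lipschitz functions that are convex in the first argument. Examples are $(x-x_0)^2$, $|x-x_0|$, and every function with Lipschitz gradient.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Following [EKY13], we write $Y\prec Y'$ or $Y=O_\prec(Y')$ if, for every $c>0$, $|Y|\le n^cY'$ w.o.p., uniformly in all indices. The variables we estimate have moments of polynomial size in $n$. Such bounds therefore pass to expectations and conditional expectations, and exceptional events can be discarded.

### 1.2 Main result

Our assumptions are as follows.

- $m/n\to\delta\in(0,\infty)$.
- The entries of $\sqrt mA$ are i.i.d. with mean $0$, variance $1$ and third moment $\gamma_n\to\gamma$. Their law may depend on $n$, and each of their moments is bounded in $n$.
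- The vectors $x_0$ and $w$ are deterministic. Their empirical laws converge weakly to those of $X_0$ and $W$, each empirical moment is bounded in $n$, and $\sigma^2=\mathbb EW^2>0$.

The entries need not have a density or be symmetric. Random signals and noise that are independent of $A$ are covered by conditioning.

For $q,\beta>0$, let $\xi\sim\mathcal N(s,q)$ be independent of $X_0$. The mean $s$ serves only for differentiation and is then set to $0$. Put

$$\hat X=\frac{\eta(\xi+\beta X_0)}{\rho+\beta},\qquad U=\hat X-X_0,\qquad D=\frac{\mathbb I(\hat X\ne0)}{\rho+\beta}.$$

Let $(q,\beta)$ solve

$$\mathbb EU^2=\delta\big(q/\beta^2-\sigma^2\big),\qquad \mathbb ED=\delta\big(1/\beta-1\big),\tag{2}$$

and set $\tau^2=q/\beta^2$. This is the system (2)–(4) of [MN17], whose three parameters are $\tau$, $\lambda/\sqrt q$ and $\rho/\beta$. It has a solution by [MN17, Section 4.2]. In Section 5.1 we check that the solution is unique and that the Jacobian there is invertible.

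The limit in [MN17] is $\psi^*=\mathbb E\psi(\hat X,X_0)$. Let $\psi_n^*$ be the same quantity computed from the empirical law of $x_0$, $\|w\|^2/m$ and $m/n$. Then $\psi^*_n\to\psi^*$.

Next define

$$\Gamma=\psi(\hat X,X_0)+\kappa U^2+\nu D .$$

Here $(\kappa,\nu)$ is the unique pair of constants for which, at the solution of (2),

$$\nabla_{(q,\beta)}\big[\mathbb E\Gamma-\delta\kappa q/\beta^2-\delta\nu/\beta\big]=0.\tag{3}$$

With $\mu_1=\mathbb EW$ and $\mu_3=\mathbb EW^3+3(\tau^2-\sigma^2)\mathbb EW$, put

$$\mathsf V=\mathbb E\operatorname{Cov}\Big(\Gamma,\ \psi(\hat X,X_0)+\kappa U^2+\frac{\nu U\xi}{q}\ \Big|\ X_0\Big)-2\delta\kappa\Big[\kappa(\tau^4+\sigma^4)+\frac{\nu\tau^2}{\beta}\Big],\tag{4}$$

$$\begin{aligned}\mathsf B={}&\frac{\mu_3}{\sqrt\delta}\Big[\frac{\beta^3}{6}\partial_s^3\mathbb E\Gamma-\kappa\beta^2\partial_s\mathbb ED\Big]\\&+\frac{\mu_1}{\sqrt\delta}\Big[\beta^2\partial_s\partial_\beta\mathbb E\Gamma+4\kappa\beta\,\mathbb E[UD]+(2\kappa q+\nu\beta)\,\partial_s\mathbb ED\Big].\end{aligned}\tag{5}$$

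The derivatives in (5) are taken with $q,\kappa,\nu$ fixed. Neither $\mathsf V$ nor $\mathsf B$ depends on the law of the entries.

**Theorem 1.** *Under the assumptions above, for every admissible $\psi$,*

$$\sqrt n\,\big(\psi_{\rm av}(\hat x,x_0)-\psi_n^*\big)\ \Longrightarrow\ \mathcal N(\gamma\mathsf B,\mathsf V),$$

*and $\mathbb E\psi_{\rm av}(\hat x,x_0)=\psi_n^*+\gamma\mathsf B/\sqrt n+o(n^{-1/2})$.*

The limit law is therefore that of the Gaussian ensemble if and only if $\gamma\mathsf B=0$. This holds for symmetric entries, such as random signs. It also holds for all entry laws in each of the following cases:

- $\mathbb EW=\mathbb EW^3=0$;
- $X_0$ is symmetric and $\psi(-x,-x_0)=\psi(x,x_0)$.

Our assumptions on the tails and on $\psi$ are stronger than those of [MN17]. This makes no difference at first order, where one can truncate the data and approximate $\psi$, and [MN17] itself begins by reducing to bounded entries. We do not determine the weakest assumptions at second order, and we do not treat $\rho=0$.

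The proof removes one row or column at a time. The main obstacle is the $\ell_1$ term: one removal can change about $\sqrt n$ elements of the support, and the resulting errors have the same size as the effect we want to compute. We round off the corners of $\eta$ at the scale $n^{-2/5}$. This is fine enough to leave the statistic unchanged to order $n^{-1/2}$, and coarse enough to allow a Taylor expansion in which those errors cancel.

### 1.3 Two illustrations

Suppose that $\mathbb EW=0$ and $\mathbb EW^3\neq0$, and write $\alpha=\lambda/\sqrt q$.

First take $x_0=0$ and $\psi(x,x_0)=x$. By symmetry $\psi_n^*=\kappa=\nu=0$, and Theorem 1 reads

$$\frac1{\sqrt n}\sum_j\hat x_j\ \Longrightarrow\ \mathcal N\Big(\frac{\gamma\,\mathbb EW^3\,\beta\alpha\phi(\alpha)}{3\sqrt\delta\,\tau^2(\rho+\beta)},\ \delta(\tau^2-\sigma^2)\Big).$$

The variance is positive, so the rate $n^{-1/2}$ cannot be improved. The mean is nonzero whenever the entries are skewed.

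The squared error is affected as well. Take $X_0\equiv\lambda$ and let $\rho\to\infty$. Then $\beta\to1$, $q\to\sigma^2+\lambda^2/\delta$ and $\kappa,\nu=O(1/\rho)$, so (5) gives

$$\mathsf B=-\frac{2\lambda\alpha\phi(2\alpha)\,\mathbb EW^3}{3\sqrt\delta\,q\rho}+O(\rho^{-2}).$$

This is nonzero for large $\rho$.

### 1.4 Related literature

For Gaussian matrices, first-order formulas were obtained by approximate message passing [BM12] and by Gaussian comparison [TAH18]. The concentration bounds of [MM21, CMW23] for the LASSO control deviations down to about $n^{-1/4}$.

After [MN17], universality was extended to the LASSO and other estimators [PH17, HS23], to empirical risk minimization [MS22], and to structured or dependent designs [DSL22, LS24, MP26]. The closest quantitative result is that of Han and Shen [HS23], whose comparison of optimal costs has an error of order roughly $n^{-1/6}$. Zhang, Louart, Tiomoko and Liao [ZLTL26] treat nonsmooth penalties under a Poincaré inequality. Takanami, Takahashi and Kabashima [TTK26] give replica predictions for entries of infinite variance. These works describe the error at first order.

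Limit laws are known for debiased estimates of single coordinates [BZ23], and for the risk of least squares estimators given in closed form [LXW21]. A theorem of Louart, described in [ZLTL26], covers projections of the estimator under a quadratic penalty. We know of no earlier limit law for the error of a nonsmooth estimator under non-Gaussian designs in this regime, and of no earlier identification of the skewness term.

Several of our tools are borrowed. Leaving out both rows and columns is the method of El Karoui [EK18]. The splitting into conditional means and fluctuations comes from local laws for random matrices [EKY13]. The differential equation for the characteristic function is used as in [LP09]. The convex–concave function in Section 5.1 is the one from [TAH18, MM21].

### 1.5 Outline

Section 2 introduces the smoothing and reduces Theorem 1 to three propositions. Section 3 proves the expansion that yields the mean. Section 4 treats the fluctuations. Two auxiliary lemmas are proved in Section 5, and Section 6 lists the standard results that we use.

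## 2 Proof of Theorem 1

### 2.1 Smoothing the optimality conditions

Let $V_1$ be the set of columns, indexed by $j$, and $V_2$ the set of rows, indexed by $i$. Elements $u,x,l$ of $V_1\sqcup V_2$ are called *nodes*. If a node has type $\ell\in\{1,2\}$, we write $\ell'$ for the other type. Define the skew-symmetric matrix

$$S=\begin{pmatrix}0&A^{\mathsf T}\\-A&0\end{pmatrix}.$$

Fix a smooth even probability density $\varrho$ supported in $[-1,1]$. Let $\varrho_\varepsilon$ be its rescaling to $[-\varepsilon,\varepsilon]$, with $\varrho_0$ the point mass at $0$. Put

$$F_j=\rho^{-1}\eta*\varrho_\varepsilon-x_{0,j},\qquad F_i(h)=w_i+h,$$

$$g_j=\psi\big(\eta(\cdot)/\rho,x_{0,j}\big)*\varrho_\varepsilon,\qquad g_i=0.$$

Then $0\le F_u'\le L:=\max(1,1/\rho)$ and $|F_j^{(p)}|\le C_p\varepsilon^{1-p}$. Outside the $\varepsilon$-neighborhood of $\pm\lambda$, the function $F_j$ is locally affine and does not depend on $\varepsilon$. By admissibility, the supremum and the total variation of $g_j'$ on $[-t,t]$ are at most $C(1+t+|x_{0,j}|)$.

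For an external field $p$, consider the system

$$h=Sv+p,\qquad v_u=F_u(h_u).\tag{6}$$

**Lemma 2.** *The system (6) has a unique solution $h(p),v(p)$. The map $p\mapsto v(p)$ is monotone and $L$-Lipschitz, and $p\mapsto h(p)$ is $(1+L\|S\|)$-Lipschitz.*

*Proof.* For two solutions, skew-symmetry gives

$$\|v-\tilde v\|^2\le L\langle v-\tilde v,h-\tilde h\rangle=L\langle v-\tilde v,p-\tilde p\rangle.$$

This proves everything except existence. The map $h\mapsto h-SF(h)$ is continuous and injective with Lipschitz inverse. Its range is thus closed, and it is open by invariance of domain. □

We take $p=0$ unless it is displayed. Put $\Psi^\varepsilon=\sum_ug_u(h_u)$. For $\varepsilon=0$, (6) is the optimality condition of (1), with $v=(\hat x-x_0,\ y-A\hat x)$. Hence $\Psi^0=n\psi_{\rm av}(\hat x,x_0)$.

For $\varepsilon>0$, write $F'=\operatorname{diag}(F_u'(h_u))$ and

$$K=\frac{\partial h}{\partial p}=(I-SF')^{-1},\qquad G=\frac{\partial v}{\partial p}=F'K.$$

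The *order parameter* is $\vartheta=(Q_1,R_1,Q_2,R_2)$, where

$$Q_\ell=\frac1m\sum_{u\in V_\ell}v_u^2,\qquad R_\ell=\frac1m\sum_{u\in V_\ell}G_{uu}.$$

### 2.2 The scalar model

For $R\ge0$, let $\mathsf h_u(\xi,R)$ solve $h+RF_u(h)=\xi$. Put $\mathsf v_u=F_u\circ\mathsf h_u$ and $\mathsf g_u=g_u\circ\mathsf h_u$. Primes on these functions denote $\partial_\xi$. We have

$$\partial_R\mathsf h_u=-\mathsf v_u\mathsf h_u',\qquad \mathsf v_u'=\frac{F_u'}{1+RF_u'},\qquad \mathsf v_u''=\frac{F_u''}{(1+RF_u')^3}.\tag{7}$$

For a row, $\mathsf v_i=(w_i+\xi)/(1+R)$. For a column with $\varepsilon=0$ and $R=\beta$, the functions $\mathsf v_j,\mathsf v_j',\mathsf g_j$ are $U,D,\psi(\hat X,X_0)$ with $X_0=x_{0,j}$.

Write $\bar f(s,Q,R)=\mathbb Ef(s+\sqrt QZ,R)$. Given $\vartheta$, barred functions of a node of type $\ell$ are evaluated at $(0,Q_{\ell'},R_{\ell'})$. Define

$$P(\vartheta)=\frac1m\sum_j\overline{\mathsf g_j},\qquad \Theta(\vartheta)=\Big(\frac1m\sum_{u\in V_\ell}\overline{\mathsf v_u^2},\ \frac1m\sum_{u\in V_\ell}\overline{\mathsf v_u'}\Big)_{\ell=1,2}.$$

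Let $\mathcal D=\{\vartheta\in[0,C_0]^4:Q_2\ge1/C_0\}$, with $C_0$ a large constant.

**Lemma 3.** *There is $\varepsilon_0\in(0,1)$ such that the following hold uniformly for $0\le\varepsilon\le\varepsilon_0$ and large $n$.*

1. *On $\mathcal D$, every derivative in $(s,Q,R)$ of $\overline{\mathsf g_u}$, $\overline{\mathsf v_u^2}$ and $\overline{\mathsf v_u'}$ is bounded by a polynomial in $|F_u(0)|$. The averages of these derivatives over $V_\ell$ converge as $n\to\infty$, and the limits are continuous in $\varepsilon$.*
2. *$\Theta$ has a unique fixed point $\vartheta_n\in\mathcal D$. Moreover $\|(I-\mathrm D\Theta(\vartheta_n))^{-1}\|\le C$, and $\|\vartheta-\vartheta_n\|\le C\|\vartheta-\Theta(\vartheta)\|$ on $\mathcal D$.*
3. *$\psi_n^\varepsilon:=(m/n)P(\vartheta_n)=\psi_n^*+O(\varepsilon^2)$.*

The proof is in Section 5.1. Let $\Lambda=(\kappa_1,\nu_1,\kappa_2,\nu_2)$ solve

$$\Lambda=\nabla P(\vartheta_n)+\mathrm D\Theta(\vartheta_n)^{\mathsf T}\Lambda.\tag{8}$$

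Define $q,\beta,\tau,\kappa,\nu,\mathsf V^\varepsilon,\mathsf B^\varepsilon$ for the smoothed model by (2)–(5), with the column functions $\mathsf v,\mathsf v',\mathsf g$ in place of $U,D,\psi$. By Lemma 3, $\mathsf V^\varepsilon\to\mathsf V$ and $\mathsf B^\varepsilon\to\mathsf B$ as $\varepsilon\to0$.

In the limit $n\to\infty$, the first two equations of (8) become $\kappa_1=\beta^2\kappa_2$ and $\nu_1=-2\beta q\kappa_2-\beta^2\nu_2$. The last two then become (3). Thus

$$\vartheta_n=\Big(\tau^2-\sigma^2,\ \frac1\beta-1,\ q,\ \beta\Big)+o(1),\qquad \Lambda=\Big(\kappa,\ \nu,\ \frac\kappa{\beta^2},\ -\frac{2\kappa q+\nu\beta}{\beta^3}\Big)+o(1).\tag{9}$$

### 2.3 Reduction to three propositions

From now on, $\varepsilon$ is either $\varepsilon_n:=n^{-2/5}$ or a fixed number in $(0,\varepsilon_0]$. In both cases $n\varepsilon^2\ge n^{1/5}$ for large $n$.

Let $\mathbb E_u$ denote expectation over the row or column $u$ of $A$, with all other entries fixed. For $u\in V_\ell$ put

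$$Y_u=g_u(h_u)+\kappa_\ell v_u^2+\nu_\ell G_{uu}.$$

**Proposition 4.** *There are random variables $Y_u'\prec1/\varepsilon$ such that*

$$\mathbb E\Big|\Psi^\varepsilon-n\psi_n^\varepsilon-\sqrt n\,\gamma\mathsf B^\varepsilon-\sum_u(1-\mathbb E_u)\big(Y_u+n^{-1/2}Y_u'\big)\Big|=o(\sqrt n).$$

*Moreover $\mathbb E|\Psi^\varepsilon-\Psi^0|\prec n\varepsilon^{3/2}$.*

**Proposition 5.** *For fixed $\varepsilon$, $(\Psi^\varepsilon-\mathbb E\Psi^\varepsilon)/\sqrt n\Rightarrow\mathcal N(0,\mathsf V^\varepsilon)$.*

**Proposition 6.** $\displaystyle\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}n^{-1}\operatorname{Var}(\Psi^{\varepsilon_n}-\Psi^\varepsilon)=0$.

*Proof of Theorem 1.* Both $n\varepsilon_n^{3/2}$ and $n\varepsilon_n^2$ are at most $n^{2/5}$. Proposition 4 and Lemma 3 therefore give

$$\mathbb E|\Psi^{\varepsilon_n}-\Psi^0|=o(\sqrt n),\qquad \mathbb E\Psi^{\varepsilon_n}=n\psi_n^*+\sqrt n\,\gamma\mathsf B+o(\sqrt n).$$

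Propositions 5 and 6, with $\mathsf V^\varepsilon\to\mathsf V$, give $(\Psi^{\varepsilon_n}-\mathbb E\Psi^{\varepsilon_n})/\sqrt n\Rightarrow\mathcal N(0,\mathsf V)$. Both assertions follow. □

## 3 Proof of Proposition 4

### 3.1 Removing one node

Fix a node $u\in V_\ell$ and let $a$ be the $u$-th column of $S$. It is supported on $V_{\ell'}$. A superscript $u$ refers to the system with $u$ deleted, which is independent of $a$. We pad its vectors and matrices with zeros. That system satisfies our assumptions, so every estimate below applies to it as well.

Put

$$\Sigma_u(t)=\langle a,v^u(ta)\rangle,\qquad \xi_u=-\langle a,v^u\rangle,\qquad \chi_u=a^{\mathsf T}G^ua-R^u_{\ell'}.$$

Then $\Sigma_u(0)=-\xi_u$ and $\Sigma_u'(t)=a^{\mathsf T}G^u(ta)a\ge0$. The node $u$ acts on the others through the field $v_ua$. If $p$ is supported at $u$, this gives

$$h_x=h^u_x(v_ua)\quad(x\ne u),\qquad h_u+\Sigma_u(F_u(h_u))=p_u.\tag{10}$$

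For general $p$, one adds $p$ to the field $v_ua$. Differentiating in $p$ yields

$$K_{uu}=\frac1{1+\Sigma_u'(v_u)F_u'(h_u)},\qquad K_{ux}=-K_{uu}\big(a^{\mathsf T}G^u(v_ua)\big)_x\quad(x\ne u).\tag{11}$$

It also shows that $K-K^u(v_ua)$ and $G-G^u(v_ua)$ have bounded rank.

**Lemma 7.** *W.o.p., $\|S\|+\|K\|+\|G\|\le C$, $\|h\|+\|v\|\le C\sqrt n$, $\vartheta\in\mathcal D$, and*

$$|h_u|+|v_u|\le C\big(|\xi_u|+|F_u(0)|\big)\prec1.$$

*Also $\chi_u\prec n^{-1/2}$. The constants do not depend on $\varepsilon$.*

*Proof.* The norm bounds follow from Theorem 17 and Lemma 2, since $h=0$ solves (6) for $p=-SF(0)$.

The left side of the second equation in (10) has slope at least $1$ in $h_u$. Hence $|h_u|\le|\Sigma_u(F_u(0))|\le|\xi_u|+C|F_u(0)|$. Theorem 17 bounds $\xi_u$ and $\chi_u$, and the moment assumptions give $F_u(0)\prec1$.

Since $0\le G_{uu}\le L$, it remains to bound $Q_2$ from below. Let $r=(v_i)_i$ and $\tilde x=(v_j+x_{0,j})_j$. Then $y=r+A\tilde x$ and $\|\tilde x\|\le\|A^{\mathsf T}r\|/\rho$, so $\|y\|\le C\|r\|$. The coordinates of $y$ are independent, and $\|y\|^2\ge m\sigma^2/2$ w.o.p. □

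Let $N_u$ be the number of columns $j\ne u$ for which $h_j^u$ lies within $2\varepsilon$ of $\pm\lambda$. Call these columns *critical*. Our error terms are measured by

$$\mathcal E_u=\frac1{n\varepsilon}+\frac{N_u}{(n\varepsilon)^2},\qquad\text{so that}\qquad \frac1n\le\mathcal E_u\le\frac2{n\varepsilon^2}.$$

This variable is independent of $a$. The skewness will act through the four averages $J=(J_1,\dots,J_4)$, where

$$J_1=\frac1m\sum_iv_i^3,\quad J_2=\frac1m\sum_iG_{ii}v_i,\quad J_3=\frac1m\sum_jG_{jj}v_j,\quad J_4=\frac1m\sum_jF_j''(h_j)K_{jj}^3.$$

Clearly $J_1,J_2,J_3\prec1$. Also $|J_4^u|\le CN_u/(n\varepsilon)$, so $(J_4^u)^2/n\le C\mathcal E_u$.

**Lemma 8.** *Let $k=K^ua$ and $\Omega_u=\pm\sum_jF_j''(h_j^u)k_j^3$, with the plus sign if $u$ is a row and the minus sign if it is a column. For every, possibly random, $t\prec1$:*

1. *$\|k\|_\infty\prec n^{-1/2}$ and $\|h^u(ta)-h^u-tk\|^2\prec\mathcal E_u$;*
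2. *$\Sigma_u'(t)=R_{\ell'}^u+\chi_u+t\Omega_u+O_\prec(\mathcal E_u)$;*
3. *$\|K-K^u\|_F^2+\|G-G^u\|_F^2\prec n\mathcal E_u$;*
4. *$\|\vartheta-\vartheta^u\|+n^{-1/2}\|J-J^u\|\prec\mathcal E_u$;*
5. *$\max_{x\ne u}|K_{ux}|\prec n^{-1/2}/\varepsilon$.*

*Proof.* Write $\mathcal E=\mathcal E_u$, and evaluate $F',F''$ at $h^u$ unless another argument is shown.

*Part 1.* Theorem 17 gives $\|k\|_\infty\prec n^{-1/2}$, so $\|tk\|_\infty\le\varepsilon/2$ w.o.p. The vector $h^u+tk$ solves the system without $u$ with field $ta-S^ue$, where

$$e=F(h^u+tk)-F(h^u)-tF'k.$$

The vector $e$ is supported on critical columns and has entries $O_\prec(1/(n\varepsilon))$. Thus $\|e\|^2\prec\mathcal E$. Writing $d=h^u(ta)-h^u-tk$, Lemma 2 gives

$$\|d\|^2+\|v^u(ta)-v^u-tG^ua\|^2\prec\mathcal E.\tag{12}$$

*The change of slopes.* Let $\Delta=F'(h^u(ta))-F'(h^u)$, viewed as a vector or a diagonal matrix. On a critical column,

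$$|\Delta_j|\le C\frac{|tk_j|+|d_j|}{\varepsilon},\qquad |\Delta_j-tF_j''k_j|\le C\frac{t^2k_j^2}{\varepsilon^2}+C\frac{|d_j|}\varepsilon.$$

On any other column, $F''_j=0$ and $|\Delta_j|\le L\,\mathbb I(|d_j|\ge\varepsilon/2)$. Since $N_u\le(n\varepsilon)^2\mathcal E$ and $\varepsilon^{-2}\le n$, we obtain

$$\sum_j\Delta_j^2\prec n\mathcal E,\qquad \sum_j|\Delta_j-tF_j''k_j|\prec n\mathcal E,\qquad \sum_j(F_j'')^2\le Cn^2\mathcal E.\tag{13}$$

Put $\tilde K=(I-F'S^u)^{-1}$. The resolvent identity gives

$$K^u(ta)-K^u=K^u(ta)S^u\Delta K^u,\qquad G^u(ta)-G^u=\tilde K\Delta K^u(ta).\tag{14}$$

If $\mathsf I$ is the diagonal matrix equal to $1$ on $V_1$ and $-1$ on $V_2$, then $\tilde K^{\mathsf T}=\mathsf IK^u\mathsf I$. Hence $(\tilde K^{\mathsf T}a)_j=\pm k_j$, with the sign in the statement.

*Parts 2, 3 and 5.* By (13), $\|\Delta k\|^2\prec\mathcal E$. Substituting the first identity of (14) into the second gives

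$$\Sigma_u'(t)-\Sigma_u'(0)=\pm\sum_j\Delta_jk_j^2+O(\|\Delta k\|^2)=t\Omega_u+O_\prec(\mathcal E).$$

This is part 2. Now take $t=v_u$. Part 3 follows from (13), (14) and the bounded-rank relation after (11).

The entries of $a^{\mathsf T}G^u$ are $O_\prec(n^{-1/2})$, and $\|a^{\mathsf T}(G^u(ta)-G^u)\|\le C\|\Delta k\|\prec n^{-1/2}/\varepsilon$. With (11), this proves part 5.

*Part 4.* Let $\Pi$ be the projection onto one type of node. We have $\langle\Pi v^u,G^ua\rangle\prec1$, so (12) gives

$$\|\Pi v\|^2-\|\Pi v^u\|^2\prec1+\sqrt{n\mathcal E}.$$

By (13) and (14),

$$\operatorname{tr}\Pi(G-G^u)=t\sum_jF_j''\,(K^u\Pi\tilde K)_{jj}\,k_j+O_\prec(n\mathcal E).$$

The sum is a linear form in $a$ with coefficients independent of $a$. It is $O_\prec(\sqrt{n\mathcal E})$ by Theorem 17 and (13). This proves the bound on $\vartheta$.

The bounds on $J_1,J_2,J_3$ follow from $\|v-v^u\|\prec1$, part 3 and Cauchy–Schwarz. The summands of $J_4$ and $J_4^u$ differ on at most $1+N_u+4\|d\|^2/\varepsilon^2\prec(n\varepsilon)^2\mathcal E$ columns. Their squared differences sum to

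$$O_\prec\Big(\frac{N_u}{n\varepsilon^4}+\frac{\|d\|^2}{\varepsilon^4}+\frac{n\mathcal E}{\varepsilon^2}\Big)=O_\prec\Big(\frac{n\mathcal E}{\varepsilon^2}\Big).$$

Cauchy–Schwarz gives $J_4-J_4^u\prec\sqrt n\,\mathcal E$. □

The next lemma is the cancellation mentioned in Section 1.2.

**Lemma 9.** *For a column, $\Omega_j\prec\mathcal E_j$. For a row, $\Omega_i=\gamma_nm^{-1/2}J_4^i+O_\prec(\mathcal E_i)$.*

*Proof.* Conditionally on the system without $u$, the variable $\Omega_u$ is a cubic polynomial in $a$. For $p=1,2,3$, the vector $(\partial_{a_l}^p\Omega_u)_l$ is obtained, up to a constant, by applying the transposed $p$-th Hadamard power of $K^u$ to $(F_j''k_j^{3-p})_j$. That power has norm at most $\|K^u\|^p$. By (13), the vector has norm $O_\prec(n^{(p-1)/2}\sqrt{\mathcal E_u})$.

Resampling $a_l$ changes it by $O_\prec(n^{-1/2})$. Taylor's formula and Theorem 18 therefore give

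$$\Omega_u-\mathbb E_u\Omega_u\prec\sqrt{\mathcal E_u/n}\le\mathcal E_u.$$

Next, $\mathbb E_uk_j^3=\sum_{l\in V_{\ell'}}(K^u_{jl})^3\,\mathbb Ea_l^3$. By part 5 of Lemma 8, applied to the system without $u$, we have $\sum_{l\ne j}|K^u_{jl}|^3\prec n^{-1/2}/\varepsilon$. The terms with $l\neq j$ thus contribute $O_\prec(N_u/(n\varepsilon)^2)$ to $\mathbb E_u\Omega_u$. Terms with $l=j$ occur only if $u$ is a row, and they sum to $\gamma_nm^{-1/2}J_4^u$. □

For a column $j$, put $\hat\xi_j=h_j+R_2^jv_j$, so that $h_j=\mathsf h_j(\hat\xi_j,R_2^j)$. By (10), (11) and Lemmas 8 and 9,

$$\hat\xi_j=\xi_j-\chi_j\mathsf v_j(\xi_j)+O_\prec(\mathcal E_j),\qquad G_{jj}=\mathsf v_j'(\hat\xi_j)-\chi_j\mathsf v_j'(\hat\xi_j)^2+O_\prec(\mathcal E_j).\tag{15}$$

Here the scalar functions are evaluated at $R=R_2^j$.

By the Berry–Esseen theorem, the conditional law of $\xi_j$ is within $O_\prec(n^{-1/2})$ of $\mathcal N(0,Q_2^j)$ in Kolmogorov distance. With (15), this gives

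$$\sup_t\Big|\mathbb P_j(\hat\xi_j\le t)-\mathbb P\Big(\sqrt{Q_2^j}\,Z\le t\Big)\Big|\prec n^{-1/2}+\mathcal E_j.\tag{16}$$

**Lemma 10.** *Uniformly in $u,j,t$, we have $\mathbb E\mathcal E_u\prec1/(n\varepsilon)$ and $\mathbb P(|h_j-t|\le3\varepsilon)\prec\varepsilon$.*

*Proof.* Let $N$ count the columns with $h_j$ within $3\varepsilon$ of $\pm\lambda$. By (12), $N_u\le N+O_\prec(\mathcal E_u/\varepsilon^2)$. Since $n\varepsilon^2\ge n^{1/5}$, it follows that w.o.p.

$$\mathcal E_u\le\frac2{n\varepsilon}+\frac{2N}{(n\varepsilon)^2}.$$

By (16), $\mathbb P_j(|h_j-t|\le3\varepsilon)\prec\varepsilon+\mathcal E_j$. Summing over $j$ gives $\mathbb EN\prec n\varepsilon+\mathbb EN/(n\varepsilon^2)$. Hence $\mathbb EN\prec n\varepsilon$, and both claims follow. □

### 3.2 Conditional means

We need an Edgeworth expansion that also holds for lattice entries. It is proved in Section 5.2.

**Lemma 11.** *Let $j$ be a column, and let $f$ be a smooth compactly supported function that is independent of that column. Put $\bar f(s)=\mathbb E_Zf(s+(Q_2^j)^{1/2}Z)$. Then, at $s=0$,*

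$$\mathbb E_jf(\xi_j)=\bar f+\frac{\gamma_nJ_1^j}{6\sqrt m}\,\partial_s^3\bar f+O_\prec\Big(\frac{\|f\|_{L^1}+\|f''\|_{L^1}}n\Big),$$

$$\mathbb E_j[\chi_jf(\xi_j)]=\frac{\gamma_nJ_2^j}{\sqrt m}\,\partial_s\bar f+O_\prec\Big(\frac{\|f\|_{L^1}+\|f'\|_{L^1}}n\Big).$$

**Lemma 12.** *For a column $j$, let $(f_j,f)$ be one of the pairs $(g_j(h_j),\mathsf g_j)$, $(v_j^2,\mathsf v_j^2)$, $(G_{jj},\mathsf v_j')$. Then, at $(0,Q_2,R_2)$,*

$$\mathbb E_jf_j=\bar f+\frac{\gamma_n}{\sqrt m}\Big[\frac{J_1}6\partial_s^3\bar f+J_2\,\partial_s\partial_R\bar f\Big]+O_\prec(\mathcal E_j).$$

*For a row $i$, with $b=1/(1+R_1)$,*

$$\mathbb E_iv_i^2=b^2(w_i^2+Q_1)+\frac{\gamma_n}{\sqrt m}\big[4b^3w_iJ_3-b^4(w_i^3+3w_iQ_1)J_4\big]+O_\prec(\mathcal E_i),$$

$$\mathbb E_iG_{ii}=b-\frac{\gamma_n}{\sqrt m}b^3w_iJ_4+O_\prec(\mathcal E_i).$$

*Proof.* By Lemma 3 and part 4 of Lemma 8, it suffices to prove these formulas with $\vartheta^u,J^u$ in place of $\vartheta,J$.

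*Columns.* Since $\xi_j,\hat\xi_j\prec1$, we may cut off the scalar functions smoothly outside $[-n^c,n^c]$, with $c$ arbitrarily small. In all three cases, $\|f\|_{L^1}+\|f'\|_{L^1}\prec1$ and $\|f''\|_{L^1}\prec1/\varepsilon$. Berry–Esseen gives

$$\mathbb E_j|f'(\xi_j)|\prec\|f'\|_{L^1}+n^{-1/2}\|f''\|_{L^1}\prec1.$$

It also shows that an interval of length $r\ge n^{-1/2}$ contains $\xi_j$ with conditional probability $O_\prec(r)$. We claim that

$$\mathbb E_jf(\hat\xi_j)=\mathbb E_j\big[f(\xi_j)-\chi_j\mathsf v_j(\xi_j)f'(\xi_j)\big]+O_\prec(\mathcal E_j).\tag{17}$$

Suppose first that $\mathcal E_j\ge n^{-1/2}$. Then $\mathbb E_j|f(\hat\xi_j)-f(\xi_j)|\prec\mathcal E_j\|f'\|_{L^1}$, and the term with $\chi_j$ is $O_\prec(n^{-1/2})$. So (17) holds.

Otherwise $\hat\xi_j-\xi_j\prec n^{-1/2}$. The remainder in the first-order Taylor expansion is at most $|\hat\xi_j-\xi_j|$ times the integral of $|f''|$ between the two points. Its conditional mean is $O_\prec(\|f''\|_{L^1}/n)$, and (17) follows from (15).

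Because $(\mathsf v_j')^2$ has bounded variation, the same interval bound lets us replace $\chi_j\mathsf v_j'(\hat\xi_j)^2$ by $\chi_j\mathsf v_j'(\xi_j)^2$ in (15), at a cost $O_\prec(\mathcal E_j)$ in conditional mean.

By (7), $\partial_Rf=-\mathsf v_jf'$ in the first two cases, and $\partial_Rf=-\mathsf v_jf'-(\mathsf v_j')^2$ in the third. So in every case

$$\mathbb E_jf_j=\mathbb E_j\big[f(\xi_j)+\chi_j\,\partial_Rf(\xi_j)\big]+O_\prec(\mathcal E_j).$$

Lemma 11 now gives the formula.

*Rows.* Put $z=w_i+\xi_i$ and $\omega=\gamma_nm^{-1/2}J_4^i$, so that $\chi_i^2+\omega^2\prec\mathcal E_i$. By (10), (11) and Lemmas 8 and 9,

$$v_i=bz-b^2\chi_iz-\tfrac12b^3\omega z^2+O_\prec(\mathcal E_i),\qquad G_{ii}=b-b^2\chi_i-b^3\omega z+O_\prec(\mathcal E_i).$$

Direct computation gives $\mathbb E_i\xi_i=\mathbb E_i\chi_i=0$, and

$$\mathbb E_i\xi_i^2=Q_1^i,\qquad\mathbb E_i\xi_i^3\prec n^{-1/2},\qquad\mathbb E_i\chi_i\xi_i=-\frac{\gamma_nJ_3^i}{\sqrt m},\qquad\mathbb E_i\chi_i\xi_i^2\prec\frac1n.$$

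Squaring the expansion of $v_i$ and taking $\mathbb E_i$ proves the two formulas. □

**Lemma 13.** $\mathbb E\|\vartheta-\vartheta_n\|^2\prec1/(n\varepsilon)$.

*Proof.* Let $f_u$ be $v_u^2$ or $G_{uu}$, and let $f_u^x$ be its value in the system without $x$. The operators $1-\mathbb E_u$ are commuting orthogonal projections, and $1-\mathbb E_x$ annihilates $f_u^x$. For $u\ne x$, this gives

$$\big|\mathbb E[(1-\mathbb E_u)f_u\cdot(1-\mathbb E_x)f_x]\big|\le\|f_u-f_u^x\|_{L^2}\,\|f_x-f_x^u\|_{L^2}.$$

By Lemmas 7 and 8, $\sum_{u\neq x}(f_u-f_u^x)^2\prec n\mathcal E_x$. Lemma 10 then yields

$$\mathbb E\Big|\frac1m\sum_{u\in V_\ell}(1-\mathbb E_u)f_u\Big|^2\prec\frac1{n\varepsilon}.$$

In Lemma 12, everything after the leading term has square $O_\prec(\mathcal E_u)$. Hence $\mathbb E\|\vartheta-\Theta(\vartheta)\|^2\prec1/(n\varepsilon)$, and Lemma 3 concludes the proof. □

### 3.3 Conclusion

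*Proof of Proposition 4.* By definition,

$$\sum_uY_u=\Psi^\varepsilon+m\langle\Lambda,\vartheta\rangle.$$

We compute $\sum_u\mathbb E_uY_u$ with Lemma 12. By the choice (8) of $\Lambda$, the leading terms sum to

$$mP(\vartheta)+m\langle\Lambda,\Theta(\vartheta)\rangle=n\psi_n^\varepsilon+m\langle\Lambda,\vartheta\rangle+O(n\|\vartheta-\vartheta_n\|^2).$$

In the coefficients of $J$ we replace $\vartheta$ by $\vartheta_n$. This costs $O_\prec(n\|\vartheta-\vartheta_n\|^2+\|J\|^2)$. By Lemmas 10 and 13, all the errors so far have $L^1$ norm $O_\prec(1/\varepsilon)$, which is $o(\sqrt n)$.

The terms $m\langle\Lambda,\vartheta\rangle$ cancel on subtraction, and we get

$$\Psi^\varepsilon-n\psi_n^\varepsilon=\sum_u(1-\mathbb E_u)Y_u+\frac{n\gamma_n}{\sqrt m}\sum_{p=1}^4c_pJ_p+o_{L^1}(\sqrt n).\tag{18}$$

The coefficients $c_p$ are deterministic. By (9), up to $o(1)$ they are

$$c_1=\tfrac16\partial_s^3\mathbb E\Gamma,\qquad c_2=\partial_s\partial_\beta\mathbb E\Gamma,\qquad c_3=4\delta\kappa\beta\mu_1,\qquad c_4=\delta\big[(2\kappa q+\nu\beta)\mu_1-\kappa\beta^2\mu_3\big].$$

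Write $J_p=m^{-1}\sum_uJ_{p,u}$, and split each summand as $\mathbb E_uJ_{p,u}+(1-\mathbb E_u)J_{p,u}$. Since $J_{p,u}\prec1/\varepsilon$, the second parts give the terms $Y_u'$.

For the first parts, the row expansions in Lemma 12 handle $J_1$ and $J_2$. By (7), (11) and Lemmas 8 and 9, the variables $J_{3,j}$ and $J_{4,j}$ equal $(\mathsf v_j\mathsf v_j')(\hat\xi_j)$ and $\mathsf v_j''(\hat\xi_j)$, up to $O_\prec((n^{-1/2}+\mathcal E_j)/\varepsilon)$. These two functions have total variation $O_\prec(1/\varepsilon)$ after the cutoff. So (16) replaces their conditional means by Gaussian means, with an error of the same order. The expectation of this error is $O_\prec(n^{-1/10})$. With Lemmas 3 and 13, we find

$$\Big(\frac1m\sum_u\mathbb E_uJ_{p,u}\Big)_{p\le4}=\Big(\beta^3\mu_3,\ \beta^2\mu_1,\ \frac{\mathbb E[UD]}\delta,\ \frac{\partial_s\mathbb ED}\delta\Big)+o_{L^1}(1).$$

Inserting this in (18) produces $\sqrt n\,\gamma\mathsf B^\varepsilon$. The first assertion is proved.

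For the second, we display $\varepsilon$ as a superscript. The vector $h^\varepsilon$ solves the unsmoothed system with field $S(F^\varepsilon-F^0)(h^\varepsilon)$. Lemmas 2 and 10 give $\mathbb E\|h^\varepsilon-h^0\|^2\prec n\varepsilon^3$. Replacing $h^0$ by $h^\varepsilon$ in $\sum_jg_j^0$ therefore costs $O_\prec(n\varepsilon^{3/2})$ in $L^1$.

Finally, $|g_j^\varepsilon-g_j^0|(h)$ is at most $\varepsilon$ times the variation of $(g_j^0)'$ on $[h-\varepsilon,h+\varepsilon]$. By Lemma 10, its expectation at $h=h_j^\varepsilon$ is $O_\prec(\varepsilon^2)$. □

## 4 Proof of Propositions 5 and 6

Regard $\Psi=\Psi^\varepsilon$ as a function of the field $p$. Differentiating (6) gives

$$\pi:=\nabla\Psi=K^{\mathsf T}g',\qquad \varpi:=S^{\mathsf T}\pi,\qquad \pi=g'+F'\varpi,\tag{19}$$

$$\nabla^2\Psi=K^{\mathsf T}\Xi K,\qquad \Xi=\operatorname{diag}(g_x''+F_x''\varpi_x).$$

W.o.p. we have $\|\pi\|+\|\varpi\|\le C\sqrt n$, uniformly in $\varepsilon$.

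### 4.1 The influence of one node

In Sections 4.1 and 4.2, $\varepsilon$ is fixed and constants may depend on it. In particular $\mathcal E_u\le C/n$, and $\|\Xi\|_F\le C\sqrt n$ w.o.p. Define $\hat\Lambda=(\hat\kappa_1,\hat\nu_1,\hat\kappa_2,\hat\nu_2)$ by

$$\hat\kappa_\ell=\frac1{2m}\sum_{x\in V_{\ell'}}(\nabla^2\Psi)_{xx},\qquad \hat\nu_\ell=-\frac1m\sum_{x\in V_{\ell'}}\pi_xv_x.$$

These are bounded w.o.p. For $u\in V_\ell$, put $\zeta_u=\langle a,\pi^u\rangle$ and

$$I_u(\xi)=\mathsf g_u(\xi)+\zeta_u\mathsf v_u(\xi)+\hat\kappa_\ell^u\,\mathsf v_u(\xi)^2,$$

where the scalar functions are evaluated at $R=R_{\ell'}^u$.

**Lemma 14.** *Up to errors $O_\prec(n^{-1/2})$,*

$$\Psi-\Psi^u=I_u(\xi_u),\qquad \pi_u=I_u'(\xi_u),\qquad(\nabla^2\Psi)_{uu}=I_u''(\xi_u),\qquad\hat\Lambda=\hat\Lambda^u.$$

*Proof.* Let $t\prec1$. By Lemma 8, $\|h^u(ta)-h^u\|_\infty\prec n^{-1/2}$. By (14) and (19), it follows in turn that

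$$\|K^u(ta)-K^u\|\prec n^{-1/2},\qquad\|\pi^u(ta)-\pi^u\|\prec1,\qquad\|\Xi^u(ta)-\Xi^u\|_F\prec1.$$

In particular $k(t)=K^u(ta)a$ satisfies $\|k(t)-k\|+\|k(t)\|_\infty\prec n^{-1/2}$.

Put $H(t)=\Psi^u(ta)$. Then $H'(0)=\zeta_u\prec1$. The bounds above and Theorem 17 give

$$H''(t)=\sum_x\Xi_x^u(ta)k_x(t)^2=a^{\mathsf T}\nabla^2\Psi^ua+O_\prec(n^{-1/2})=2\hat\kappa_\ell^u+O_\prec(n^{-1/2}).$$

Likewise $\Sigma_u''(t)=\pm\sum_jF_j''(h_j^u(ta))k_j(t)^3\prec n^{-1/2}$.

So $H(t)-H(0)$ agrees with $\zeta_ut+\hat\kappa_\ell^ut^2$, and $\Sigma_u(t)$ agrees with $-\xi_u+R_{\ell'}^ut$, up to $O_\prec(n^{-1/2})$ in the values and the first two derivatives. As a function of $p_u$, we have $\Psi=g_u(h_u)+H(F_u(h_u))$, with $h_u$ given by (10). The first three claims follow.

For $x\ne u$, the chain rule gives

$$\pi_x=\pi_x^u(v_ua)+K_{ux}\big[g_u'(h_u)+F_u'(h_u)H'(v_u)\big].\tag{20}$$

Hence $\|\pi-\pi^u\|\prec1$. Since $\varpi_u=\langle a,\pi\rangle=\zeta_u+O_\prec(1)$, we also have $\|\varpi-\varpi^u\|+\|\Xi-\Xi^u\|_F\prec1$. By Lemma 8, $\|K-K^u\|_F+\|v-v^u\|\prec1$. Cauchy–Schwarz now gives the last claim. □

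Let $f$ be independent of $a$, with its first three derivatives bounded by polynomials in $|\xi|$ and $|F_u(0)|$. Taylor expansion in one entry of $a$ at a time gives

$$\mathbb E_uf(\xi_u)=\bar f+O_\prec(n^{-1/2}),\qquad \mathbb E_u[\zeta_uf(\xi_u)]=\hat\nu_\ell^u\,\overline{f'}+O_\prec(n^{-1/2}),\tag{21}$$

where the Gaussian variance is $Q_{\ell'}^u$. The remainders are of the orders $m^{-3/2}\sum_x|v_x^u|^3$ and $m^{-3/2}\sum_x|\pi_x^u|(v_x^u)^2$.

**Lemma 15.** $\mathbb E\|\hat\Lambda-\Lambda\|^2\to0$.

*Proof.* We have $(\hat\kappa_{\ell'},\hat\nu_{\ell'})=m^{-1}\sum_{u\in V_\ell}z_u$, where

$$z_u=\big(\tfrac12(\nabla^2\Psi)_{uu},\ -\pi_uv_u\big)\prec1.$$

Use Lemma 14, (21), the heat equation $\partial_Q\bar f=\frac12\overline{f''}$, and the first identity in (7). They give

$$\mathbb E_uz_u=\nabla_{(Q,R)}\Big[\overline{\mathsf g_u}+\hat\kappa_\ell^u\,\overline{\mathsf v_u^2}+\hat\nu_\ell^u\,\overline{\mathsf v_u'}\Big]+O_\prec(n^{-1/2}).$$

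Let $r=\hat\Lambda-\nabla P(\vartheta_n)-\mathrm D\Theta(\vartheta_n)^{\mathsf T}\hat\Lambda$, and define $r^u$ in the same way from $\hat\Lambda^u$. Place each $z_u$ in the corresponding two coordinates of $\mathbb R^4$. By Lemmas 13 and 14,

$$r=\frac1m\sum_u(1-\mathbb E_u)z_u+o_{L^2}(1).$$

The vector $r^u$ is independent of the row or column $u$, and $r-r^u\prec n^{-1/2}$. Therefore

$$\mathbb E\|r\|^2=\frac1m\sum_u\mathbb E\big\langle r-r^u,(1-\mathbb E_u)z_u\big\rangle+o(1)\to0.$$

The claim follows from (8) and Lemma 3. □

### 4.2 Proof of Proposition 5

Put $T=(\Psi-\mathbb E\Psi)/\sqrt n$ and $T^u=(\Psi^u-\mathbb E\Psi)/\sqrt n$. By Proposition 4,

$$T=n^{-1/2}\sum_uM_u+o_{L^1}(1),\qquad M_u=(1-\mathbb E_u)(Y_u+n^{-1/2}Y_u').$$

We have $\mathbb E_uM_u=0$, $M_u\prec1$ and $\Psi-\Psi^u\prec1$. Hence, locally uniformly in $\omega\in\mathbb R$,

$$\begin{aligned}\mathbb E[Te^{\mathrm i\omega T}]&=n^{-1/2}\sum_u\mathbb E\big[M_u(e^{\mathrm i\omega T}-e^{\mathrm i\omega T^u})\big]+o(1)\\&=\frac{\mathrm i\omega}n\sum_u\mathbb E\Big[e^{\mathrm i\omega T^u}\,\mathbb E_u[M_u(\Psi-\Psi^u)]\Big]+o(1).\end{aligned}\tag{22}$$

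Let $\Gamma_u=\mathsf g_u+\kappa_\ell\mathsf v_u^2+\nu_\ell\mathsf v_u'$. Then $M_u=\Gamma_u(\xi_u)-\overline{\Gamma_u}+O_\prec(n^{-1/2})$. By Lemma 14 and (21),

$$\mathbb E_u[M_u(\Psi-\Psi^u)]=\operatorname{Cov}\big(\Gamma_u,\ \mathsf g_u+\hat\kappa_\ell^u\mathsf v_u^2\big)+\hat\nu_\ell^u\,\overline{\big((\Gamma_u-\overline{\Gamma_u})\mathsf v_u\big)'}+O_\prec(n^{-1/2}),$$

where the covariance is under $\mathcal N(0,Q^u_{\ell'})$. By Lemmas 13–15, we may replace $\vartheta^u$ and $\hat\Lambda^u$ by the limits in (9) when averaging over $u$.

For columns, Gaussian integration by parts turns the average into the first term of (4). For a row, $\Gamma_i$ becomes $\kappa(w_i+\xi)^2$ plus a constant, and $\xi$ has variance $\tau^2-\sigma^2$. The rows therefore contribute

$$\delta\Big[2\kappa^2(\tau^4-\sigma^4)-\frac{2\kappa q+\nu\beta}{\beta^3}\cdot2\kappa\beta\tau^2\Big],$$

which is the second term of (4).

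Thus $n^{-1}\sum_u\mathbb E_u[M_u(\Psi-\Psi^u)]\to\mathsf V^\varepsilon$ in $L^1$. Since $T-T^u\prec n^{-1/2}$, (22) shows that $\varphi_n(\omega)=\mathbb Ee^{\mathrm i\omega T}$ satisfies

$$\varphi_n'(\omega)=-\mathsf V^\varepsilon\omega\,\varphi_n(\omega)+o(1)$$

locally uniformly. Hence $\varphi_n(\omega)\to e^{-\mathsf V^\varepsilon\omega^2/2}$. As $|\varphi_n|\le1$, this also shows that $\mathsf V^\varepsilon\ge0$. □

### 4.3 Proof of Proposition 6

The derivative of $\Psi^\varepsilon$ with respect to $A_{ij}$ is

$$\partial_{ij}\Psi=\pi_jv_i-\pi_iv_j.\tag{23}$$

The entries may be discrete, so no Poincaré inequality is available. The next lemma supplies a substitute.

**Lemma 16.** *Let $\varepsilon$ be fixed or equal to $\varepsilon_n$. For each $(i,j)$, let $A^{ij}$ be obtained from $A$ by changing the entry $(i,j)$ by a random amount $O_\prec(n^{-1/2})$, which may depend on $A$. Then*

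$$\frac1{mn}\sum_{i,j}\big(\partial_{ij}\Psi(A^{ij})-\partial_{ij}\Psi(A)\big)^2\prec\frac1{n\varepsilon^2}.$$

*Proof.* Let $d=d^{ij}$ be the change in $h$. By Lemmas 2 and 7, $\|d\|\prec n^{-1/2}$. We can write $d=K(p+Se)$, where $p$ is supported on $\{i,j\}$, $\|p\|\prec n^{-1/2}$ and $|e_l|\le Cd_l^2/\varepsilon$. By Cauchy–Schwarz,

$$d_x^2\prec\frac{K_{xi}^2+K_{xj}^2}n+\frac1{n\varepsilon^2}\sum_l(KS)_{xl}^2\,d_l^2.$$

Let $\mathsf m=\max_x(mn)^{-1}\sum_{i,j}(d_x^{ij})^2$. Averaging over $(i,j)$ gives $\mathsf m\prec n^{-2}+\mathsf m/(n\varepsilon^2)$. Hence $\mathsf m\prec n^{-2}$.

Subtracting the equations (19) for the two matrices gives

$$\|\pi(A^{ij})-\pi\|^2\prec\frac{\|d\|^2}{\varepsilon^2}+\frac1{\varepsilon^2}\sum_xd_x^2\varpi_x^2+\frac{\pi_i^2+\pi_j^2}n.$$

The average of the right side over $(i,j)$ is $O_\prec(1/(n\varepsilon^2))$. The lemma follows from (23). □

*Proof of Proposition 6.* Plain symbols refer to the smoothing $\varepsilon_n$, and tildes to a fixed $\varepsilon$. In this proof $C$ does not depend on $\varepsilon$.

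*Step 1: reduction to gradients.* Apply the Efron–Stein inequality to $\Psi-\tilde\Psi$, resampling one entry at a time. Each difference is $A_{ij}-A_{ij}'$ times a derivative at an intermediate value of that entry. By Lemma 16, we may instead evaluate the derivative at a third independent copy of the entry, at a total cost $O_\prec(n^{4/5})$. The two factors are then independent. By (23),

$$\begin{aligned}\operatorname{Var}(\Psi-\tilde\Psi)&\le\frac Cm\sum_{i,j}\mathbb E\big(\partial_{ij}\Psi-\partial_{ij}\tilde\Psi\big)^2+o(n)\\&\le C\,\mathbb E\big[\|\pi-\tilde\pi\|^2+\|v-\tilde v\|^2\big]+o(n).\end{aligned}$$

Lemma 2 gives $\|h-\tilde h\|+\|v-\tilde v\|\le C\varepsilon\sqrt n$ w.o.p. By (19), $\|\pi-\tilde\pi\|\le C\|e\|$, where $e$ is supported on the columns and

$$e_j=g_j'(h_j)-\tilde g_j'(\tilde h_j)+\big(F_j'(h_j)-\tilde F_j'(\tilde h_j)\big)\tilde\varpi_j.$$

Choose $j$ uniformly at random. It remains to show that $\mathbb Ee_j^2\to0$ as $n\to\infty$ and then $\varepsilon\to0$.

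*Step 2: uniform integrability.* Take the inner product of (20) with $a$. This gives, w.o.p.,

$$|\tilde\varpi_j|\le C\big(1+|\tilde g_j'(\tilde h_j)|+|\tilde\zeta_j|+|\hat\kappa_1\tilde v_j|\big).$$

Every moment of $\tilde\xi_j$ and $\tilde\zeta_j$ is bounded uniformly in $\varepsilon$. The variable $\hat\kappa_1$ is bounded w.o.p., and by Lemma 15 it converges to a constant that is bounded uniformly in $\varepsilon$. With Lemma 7, we get $\limsup_n\mathbb E(\tilde h_j^4+\tilde\varpi_j^4)\le C$.

Moreover,

$$|e_j|\le C\big(1+|x_{0,j}|+|\tilde h_j|+|\tilde\varpi_j|\big)+C|h_j-\tilde h_j|,$$

and the last term has mean square $O(\varepsilon^2)$. So it suffices to prove that $e_j\to0$ in probability.

*Step 3: convergence in probability.* Outside an event of probability $C\varepsilon+o(1)$, we have $|h_j-\tilde h_j|\le\sqrt\varepsilon$. In that case, the two differences of derivatives in $e_j$ are bounded by the variations of the unsmoothed $g_j'$ and $F_j'$ on $[\tilde h_j-2\sqrt\varepsilon,\tilde h_j+2\sqrt\varepsilon]$.

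By (16), $\limsup_n\sup_{j,t}\mathbb P(|\tilde h_j-t|\le2\sqrt\varepsilon)\le C\sqrt\varepsilon$. The variations are bounded on bounded sets of $(h,x_{0,j})$, and $(\tilde h_j,x_{0,j})$ is tight. By Fubini's theorem, the variations on the short interval tend to zero in probability. Since $\tilde\varpi_j$ is tight, so does $e_j$. □

## 5 Proof of Auxiliary Lemmas

### 5.1 Proof of Lemma 3

*Part 1.* For rows the functions are explicit. For a column and $f\in\{g_j,F_j,F_j^2\}$,

$$\overline{f\circ\mathsf h_j}=f(0)+\int f'(t)\Big[\mathbb P\big(s+\sqrt QZ>t+RF_j(t)\big)-\mathbb I(t<0)\Big]dt.$$

Also $\overline{\mathsf v_j'}=\partial_s\overline{\mathsf v_j}$. We have $|f'(t)|\le C(1+|t|+|x_{0,j}|)$ and $|t+RF_j(t)|\ge|t|-R|x_{0,j}|$. Differentiation under the integral gives the bounds.

The barred functions are continuous in $(\varepsilon,x_{0,j})$. Their averages therefore converge, by weak convergence and the moment bounds. The uniform bounds on higher derivatives extend the convergence and the continuity to all derivatives.

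*Part 2.* Consider first the limiting map with $\varepsilon=0$. Its row equations say that $R_1=1/R_2-1$ and $Q_1=Q_2/R_2^2-\sigma^2$. Its column equations then become (2), with $(q,\beta)=(Q_2,R_2)$.

For $r,\tau>0$, define

$$\begin{aligned}\mathcal U(r,\tau)={}&\mathbb E\min_z\Big[\lambda|X_0+z|+\frac\rho2(X_0+z)^2+r\Big(\frac{z^2}{2\tau}-Zz\Big)\Big]\\&+\frac{\delta r}2\Big(\tau+\frac{\sigma^2}\tau\Big)-\frac{\delta r^2}2.\end{aligned}$$

In the coordinates $(r,\beta)$, with $\beta=r/\tau$ and $q=r^2$,

$$\partial_\beta\mathcal U=\tfrac12\big[\mathbb EU^2-\delta(q/\beta^2-\sigma^2)\big],\qquad\partial_r\mathcal U=-r\big[\mathbb ED-\delta(1/\beta-1)\big].$$

So the solutions of (2) are the critical points of $\mathcal U$.

In the coordinates $(r,\tau)$, the minimum is concave in $r$. It is convex in $\tau$, because $z^2/\tau$ is jointly convex. Hence $\partial_r^2\mathcal U\le-\delta$ and $\partial_\tau^2\mathcal U\ge\delta r\sigma^2/\tau^3>0$. There is thus at most one critical point, and the Hessian there has negative determinant.

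It follows that the limiting map has exactly one fixed point, at which $I-\mathrm D\Theta$ is invertible. For large $C_0$ this point lies in the interior of $\mathcal D$. By part 1, $\Theta$ is close to the limiting map in $C^2(\mathcal D)$ when $n$ is large and $\varepsilon$ is small. The inverse function theorem near the fixed point, and compactness away from it, prove part 2.

*Part 3.* Smoothing changes $\mathsf h_j$ and $\mathsf v_j$ by $O(\varepsilon)$, and only for $\xi$ in two intervals of length $O(\varepsilon)$. Also $\overline{\mathsf v_j'}=\mathbb E[\xi\mathsf v_j]/Q$. Hence $\Theta$ changes by $O(\varepsilon^2)$.

The same holds for $P$. Indeed, $|g_j^\varepsilon-g_j^0|(h)$ is at most $\varepsilon$ times the variation of $(g_j^0)'$ on $[h-\varepsilon,h+\varepsilon]$, and $\mathsf h_j(\sqrt QZ,R)$ has a bounded density with Gaussian tails. By part 2, the fixed point moves by $O(\varepsilon^2)$. For $\varepsilon=0$ we have $\psi_n^0=\psi_n^*$. □

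### 5.2 Proof of Lemma 11

Condition on the system without $j$ and drop its superscript. Then $\xi_j=\sum_iA_{ij}v_i$, where $\|v\|_\infty\prec1$ and $Q=Q_2$ is bounded above and below.

Fix a small $c>0$ and put $r=n^{-1/2+2c}$. Replace $f$ by $f_r=f*\varrho_r$. The difference $|f-f_r|(t)$ is bounded both by $r\int_{t-r}^{t+r}|f''|$ and by $\int_{t-r}^{t+r}|f'|$. By Berry–Esseen and $\chi_j\prec n^{-1/2}$, the replacement costs $O_\prec(r^2\|f''\|_{L^1})$ in the first formula and $O_\prec(n^{-1/2}r\|f'\|_{L^1})$ in the second. The same bounds hold for the Gaussian terms.

We have $|\hat f_r(\omega)|\le C_D\|f\|_{L^1}(1+r|\omega|)^{-D}$ for every $D$. Frequencies above $n^{1/2-c}$ are therefore negligible.

For $|\omega|\le n^{1/2-c}$, we have $\max_i|\omega v_i|/\sqrt m=o(1)$ w.o.p. So $\varphi(\omega)=\mathbb E_je^{\mathrm i\omega\xi_j}$ satisfies

$$\log\varphi(\omega)=-\frac{Q\omega^2}2+\frac{\gamma_nJ_1(\mathrm i\omega)^3}{6\sqrt m}+O_\prec\Big(\frac{\omega^4}n\Big).$$

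The last two terms are $o(\omega^2)$. It follows that

$$\varphi(\omega)=e^{-Q\omega^2/2}\Big(1+\frac{\gamma_nJ_1(\mathrm i\omega)^3}{6\sqrt m}\Big)+O_\prec\big(n^{-1}e^{-Q\omega^2/8}\big).$$

Under the normalized complex weight $e^{\mathrm i\omega v_iA_{ij}}$, the entry $A_{ij}$ has mean $b_i=O(|\omega v_i|/m)$ and variance

$$\frac1m+\frac{\mathrm i\omega v_i\gamma_n}{m^{3/2}}+O\Big(\frac{\omega^2v_i^2}{m^2}\Big).$$

Since $b^{\mathsf T}Gb=O(\omega^2/n)$, independence gives

$$\mathbb E_j[\chi_je^{\mathrm i\omega\xi_j}]=\varphi(\omega)\Big[\frac{\mathrm i\omega\gamma_nJ_2}{\sqrt m}+O\Big(\frac{\omega^2}n\Big)\Big].$$

Integrate the two expansions against $\hat f_r$. As $c$ is arbitrary, the lemma follows. □

## 6 Useful Facts

**Theorem 17** ([BEK+14, Theorem 2.10 and Lemma 3.1]). *Under our assumptions, $\|A\|\le C$ w.o.p. If $a$ is a row or column of $A$, and the vector $b$ and the matrix $B$ are independent of $a$, then*

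$$\langle b,a\rangle\prec\frac{\|b\|}{\sqrt n},\qquad a^{\mathsf T}Ba-\frac{\operatorname{tr}B}m\prec\frac{\|B\|_F}n.$$

**Theorem 18** (Efron–Stein inequalities; [BLM13, Chapters 3 and 15]). *Let $Y$ be a function of independent variables, and let $Y^{(l)}$ be its value after resampling the $l$-th one. Put $\mathcal V=\sum_l(Y-Y^{(l)})^2$. Then $\operatorname{Var}Y\le\frac12\mathbb E\mathcal V$, and $\mathbb E|Y-\mathbb EY|^p\le C_p\mathbb E\mathcal V^{p/2}$ for every $p\ge2$.*

**Theorem 19** (Berry–Esseen). *If the $Y_l$ are independent and centered, with total variance $Q>0$, then the Kolmogorov distance between $\sum_lY_l$ and $\mathcal N(0,Q)$ is at most $CQ^{-3/2}\sum_l\mathbb E|Y_l|^3$.*
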